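\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Adaptive Dual Averaging Needs Restarts:\\ Divergence and Tight Rates in Non-convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
AdaGrad has a gradient descent form and a dual averaging form. The first finds stationary points of smooth non-convex functions without knowing the smoothness or the noise level. For the second, \textbf{ADA-DA}, the known guarantee requires bounded iterates, and Liu, Saad, Kot{\l}owski and Orabona (2025) asked for one that does not. We show that there is none. For every choice of hyper-parameters there is a smooth non-negative function on which ADA-DA with exact gradients has $\|\nabla f(x_t)\|^2=\Theta(t)$. We also show that no deterministic rule that only decreases a fixed initial step size gives dual averaging the guarantee of AdaGrad. We then repair the method with the restarting technique of the federated algorithm FedDA. Restarting whenever the iterate leaves a ball of fixed radius gives the rate $\tilde O(1/T+\sigma/\sqrt T)$ with no assumption on the iterates. Restarting every $I$ steps gives the noise-free rate $\tilde\Theta(I^2/T)$ for all $1\le I\le T$.
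\end{abstract}

\section{Introduction}
Dual averaging (DA)~\cite{nesterov,xiao} stores the sum of all past gradients and maps this sum to the next iterate. If the map is scaled by the root of the accumulated squared gradients, one obtains one of the two original forms of AdaGrad~\cite{duchi}. Following~\cite{liu}, we call it \textbf{ADA-DA}. The other form takes a scaled gradient step from the current iterate. Its scalar version, AdaGrad-Norm, is well understood on smooth non-convex problems: the average squared gradient is $\tilde O(1/T+\sigma/\sqrt T)$, with no knowledge of the smoothness $L$ or the noise level $\sigma$~\cite{ward,faw,attia}.

Much less is known about DA. Liu, Saad, Kot{\l}owski and Orabona~\cite{liu} proved the same rate for a schedule tuned with $L$ and $\sigma$. For ADA-DA, their bound contains the largest norm of the iterates, a quantity that the algorithm does not control. They leave \emph{iterate-independent} guarantees as an open problem, for ADA-DA and more broadly for DA with fully adaptive step sizes~\cite[Sections 6 and 7]{liu}.

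We approach this problem with an idea from Federated Learning. Li, Huang and Huang~\cite{fedda} observed that an adaptive matrix defines a mirror map, so that dual states formed under different matrices should not be mixed. Their algorithm FedDA therefore \emph{restarts} dual averaging from the current point whenever the matrix is refreshed. Their concern is a mismatch between clients. ADA-DA has the same mismatch over time, since it reads an old dual state through a new mirror map at every step. This moves the iterate in a direction unrelated to the current gradient. We show that these moves can increase the objective without bound, and we determine how much of the damage restarts prevent.

\begin{table}[t]
\centering
\caption{Bounds on $\frac1T\sum_{t\le T}\|\nabla f(x_t)\|^2$ for smooth non-convex $f$, with other parameters held fixed. $D_T$ measures the size of the iterates. \textbf{Adaptive} means that $L$ and $\sigma$ are not inputs.}
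\label{tab:1}
\resizebox{\textwidth}{!}{
\begin{tabular}{c|c|c|c|c}\toprule
\textbf{Algorithm}&\textbf{Restart}&\textbf{Rate}&\textbf{Adaptive}&\textbf{Iterate-independent}\\\midrule
AdaGrad-Norm~\cite{faw,attia}&every step&$\tilde O(1/T+\sigma/\sqrt T)$&$\surd$&$\surd$\\
Tuned DA~\cite{liu}&never&$\tilde O(1/T+\sigma/\sqrt T)$&&$\surd$\\
ADA-DA~\cite{liu}&never&$O(D_T^4/T+\sigma D_T^2/\sqrt T)$&$\surd$&\\\midrule
ADA-DA (Theorem~\ref{thm:div})&never&$\Theta(T)$ for $\sigma=0$&$\surd$&$\surd$\\
Restarted (Corollary~\ref{cor:period})&every $I$ steps&$\tilde\Theta(I^2/T)$ for $\sigma=0$&$\surd$&$\surd$\\
Restarted (Theorem~\ref{thm:up})&at a fixed radius&$\tilde O(1/T+\sigma/\sqrt T)$&$\surd$&$\surd$\\\bottomrule
\end{tabular}}
\end{table}

Table~\ref{tab:1} compares the results. Our \textbf{contributions} are the following.
\begin{itemize}
\item[(i)] We answer the open problem in the negative. ADA-DA can diverge at the fastest rate that smoothness allows. This happens with exact gradients, in dimension two, for scalar and for diagonal scaling, and even when the hyper-parameters are chosen with knowledge of $L$ and the initial gap.
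\item[(ii)] The obstruction is not specific to the AdaGrad formula. No deterministic rule that only decreases a fixed initial step size gives DA the rate $\tilde O(\mathrm{poly}(L)/T)$ without knowing $L$.
\item[(iii)] We prove an iterate-independent bound for ADA-DA under any restart rule of bounded radius. For periodic restarts its noise-free part is tight up to logarithms, over the whole range from AdaGrad-Norm to ADA-DA.
\end{itemize}

\noindent\textbf{Notations.} $\|\cdot\|$ is the Euclidean norm, and $y^{(j)}$ is the $j$-th coordinate of $y$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ if also $B\lesssim A$. A tilde hides logarithmic factors.

\section{Related Works}
\textbf{Dual Averaging in Non-convex Optimization.} Jelassi and Defazio~\cite{jelassi} wrote DA as gradient descent with a time-varying quadratic penalty, and later built the optimizer MADGRAD on adaptive DA~\cite{madgrad}. The closest work to ours is~\cite{liu}, which uses the same reformulation and identifies the irregular penalty of ADA-DA as the obstacle to its analysis. We show that this obstacle causes actual divergence. For constrained problems, \cite{cliu,fedda} bound measures based on the movement of the iterates. Anagnostides et al.~\cite{anag} show that DA can need exponential time on a product of simplices. That slowdown is caused by the constraints, whereas our problems are unconstrained.

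\textbf{Convergence of Adaptive Gradient Methods.} AdaGrad is due to~\cite{duchi,mcmahan}, and its non-convex theory is developed in~\cite{ward,faw,kavis,attia}. In our upper bound we first control the function values and then the gradients, as in~\cite{kavis,attia}. The counterexamples for Adam in~\cite{reddi} rely on a step size that can increase. In ours it never does. For convex losses on unbounded domains, Orabona and P\'al~\cite{orabona} showed that the dual averaging form has sublinear regret while the mirror descent form can fail. On smooth non-convex problems the comparison is reversed.

\section{Preliminaries}
We minimize $f:\R^d\to\R$ starting from $x_1=0$, and $g_t$ denotes the gradient estimate at $x_t$. Given an anchor $c$, a dual state $z_t$, an adaptive matrix $H_t\succ0$ and a learning rate $\eta>0$, the primal state is
\begin{equation}\label{eq:mirror}
x_{t+1}=\arg\min_x\Big\{-\ip{z_t}{x}+\frac1{2\eta}(x-c)^\top H_t(x-c)\Big\}=c+\eta H_t^{-1}z_t .
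\end{equation}
ADA-DA takes $c=0$ and $z_t=-\sum_{s\le t}g_s$. For a constant $b_0>0$, its \emph{scalar} and \emph{diagonal} versions use
\begin{equation}\label{eq:H}
H_t=b_tI_d,\quad b_t^2=b_0^2+\sum_{s\le t}\|g_s\|^2,
\qquad\text{and}\qquad
H_t=\mathrm{Diag}\Big(b_0^2+\sum_{s\le t}g_s^2\Big)^{1/2},
\end{equation}
respectively, where $g_s^2$ is taken entrywise. The scalar version is the algorithm of~\cite{liu}. The diagonal version is that of~\cite{duchi}, with the stabilizing constant placed under the root. In the scalar case, \eqref{eq:mirror} gives
\begin{equation}\label{eq:drift}
b_t(x_{t+1}-x_t)=-\eta g_t-(b_t-b_{t-1})(x_t-c).
\end{equation}
The last term is the move caused by changing the mirror map. It points toward the anchor, and it dominates the gradient step when $\|g_t\|\,\|x_t-c\|>2\eta b_t$.

\section{Adaptive Gradients via Restarted Dual Averaging}
Algorithm~\ref{alg} adds the restart of FedDA to scalar ADA-DA. A restart moves the anchor to the current point and clears the dual state, but keeps $b_t$. We call the steps between two restarts a \emph{round}.

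\begin{algorithm}[ht]
\caption{Restarted \textbf{ADA-DA}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eta>0$, $b_0>0$, and a restart rule that may depend on the past;
\STATE \textbf{Initialize:} $x_1=c=0$ and $z=0$;
\FOR{$t=1$ \textbf{to} $T$}
\STATE Query $g_t$ at $x_t$; set $b_t=(b_{t-1}^2+\|g_t\|^2)^{1/2}$ and $z\leftarrow z-g_t$;
\STATE Set $x_{t+1}=c+\eta z/b_t$;
\STATE If the rule calls for a restart, set $c\leftarrow x_{t+1}$ and $z\leftarrow0$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

A rule has \emph{radius} $R$ if $\|x_t-c\|\le R$ whenever line 4 is reached.

\begin{remark}
The rule ``restart if $\|x_{t+1}-c\|>R$'' has radius $R$. It leaves ADA-DA unchanged on every run that stays in the ball of radius $R$ around $x_1$.
\end{remark}

\begin{remark}\label{rem:cs}
By the Cauchy--Schwarz inequality, the iterate is within $\eta\sqrt i$ of the anchor after $i$ steps of a round. Hence restarting every $I$ steps has radius $\eta\sqrt{I-1}$. The case $I=1$ is AdaGrad-Norm and the case $I=T$ is ADA-DA.
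\end{remark}

\begin{remark}
FedDA also freezes the adaptive matrix within a round. We let it change, so that each round is a run of ADA-DA. Lemma~\ref{lem:descent} shows that a round still descends as if its final matrix had been used throughout, up to an error proportional to the change of the matrix.
\end{remark}

\section{Theoretical Analysis}
\subsection{Assumptions}
\begin{assumption}[Smoothness and Bounded Gap]\label{as:f}
$f$ is $L$-smooth and $f(x_1)-f^*\le\Delta$, where $f^*=\inf f$.
\end{assumption}
\begin{assumption}[Gradient Noise]\label{as:g}
Conditionally on the past, $g_t$ has mean $\nabla f(x_t)$ and $\mathbb E\|g_t-\nabla f(x_t)\|^2\le\sigma^2$.
\end{assumption}
Our lower bounds have $\sigma=0$, so they apply to every noise model in~\cite{liu}.

\subsection{Divergence without Restarts}
\begin{theorem}\label{thm:div}
Fix any $\eta,b_0,L,\Delta>0$ and either version of ADA-DA. There are a constant $c_0>0$ and an $L$-smooth function $f:\R^2\to\R$, with $\min f=0$ and $f(0)=\Delta$, such that with exact gradients
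\[
\|\nabla f(x_t)\|^2\ge c_0t\quad\text{and}\quad f(x_t)\ge c_0t\qquad\text{for all }t\ge1 .
\]
\end{theorem}
Linear growth is the worst possible. Indeed, both versions satisfy $\|x_t\|^2\le2\eta^2t$ in the plane, and hence $\|\nabla f(x_t)\|^2\le4L\Delta+4L^2\eta^2t$. The bound holds for every $t$, so returning the best iterate does not help. Remark~\ref{rem:zero} in the appendix covers the choice $b_0=0$, which~\cite{liu} also allows.

The construction alternates between steep and gentle slopes. On a steep slope $b_t$ grows quickly, and the last term of~\eqref{eq:drift} drags the iterate uphill toward the anchor. On a gentle slope the iterate moves outward again and loses less height than it gained.

We next ask whether another step size could do better. A \emph{monotone rule} is a deterministic procedure that sees the values and gradients at $x_1,\dots,x_t$, chooses $\eta_t\in(0,\eta_{t-1}]$, and sets $x_{t+1}=-\eta_t\sum_{s\le t}\nabla f(x_s)$. The initial step $\eta_0$ is a fixed constant. Otherwise the rule is arbitrary, and it may know the target accuracy or the horizon.

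\begin{theorem}\label{thm:all}
Fix $\eta_0>0$ and $a\in(0,1/6)$. There is a constant $C$ such that, for all sufficiently small $\epsilon$ and every monotone rule, some $f:\R^4\to[0,\infty)$ with $f(0)\le C$ satisfies one of the following:
\begin{itemize}
\item[(a)] $f$ is $C$-smooth, and $\|\nabla f(x_t)\|\ge\epsilon$ for all $t\le\epsilon^{-2-a}$;
\item[(b)] $f$ is $C\epsilon^{-2a}$-smooth, and $\|\nabla f(x_t)\|\ge\epsilon$ for all $t\le\epsilon^{-13/6}$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:all}
Fix $\eta_0>0$ and $k\ge1$. For all large $T$ and every monotone rule, there are $L$ and an $L$-smooth $f\ge0$ with $f(0)=O(1)$ such that
\[
\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2\gtrsim\frac{(1+L)^k}{T}\cdot T^{1/(26k+13)} .
\]
\end{corollary}
Thus no monotone rule attains the rate $\tilde O(\mathrm{poly}(L)/T)$ of AdaGrad-Norm, whatever the degree of the polynomial.

\subsection{Convergence Property of Restarted ADA-DA}
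\begin{theorem}\label{thm:up}
Let Assumptions~\ref{as:f} and~\ref{as:g} hold, and run Algorithm~\ref{alg} with any $\eta,b_0>0$ and any rule of radius $R$. For $\delta\in(0,1)$, put $v=2\sigma^2/\delta$ and
\[
\Lambda=1+\log\Big(1+\frac{\sqrt T(\sqrt{2L\Delta}+L\eta T+\sqrt v)}{b_0}\Big),\qquad
K=\frac\Delta\eta+\frac{2v}{b_0}+2L\Big(\eta+\frac{R^2}\eta\Big)\Lambda .
\]
Then, with probability at least $1-\delta$,
\[
\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2\le\frac{4K(K+2b_0)}T+4K\sqrt{\frac vT}.
\]
\end{theorem}
Any constant radius therefore gives $\tilde O(1/T+\sigma/\sqrt T)$, with polynomial dependence on the problem parameters and with none of them as an input. Together, Theorems~\ref{thm:div} and~\ref{thm:up} determine the cost of restarting less often.

\begin{corollary}\label{cor:period}
Fix $\eta,b_0,L,\Delta>0$, let $d\ge2$ and $\sigma=0$, and restart every $I$ steps, where $1\le I\le T$. Then
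\[
\frac{I^2}T\ \lesssim\ \sup_f\ \frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2\ \lesssim\ \frac{I^2\log^2(2T)}T ,
\]
where the supremum is over all $f$ satisfying Assumption~\ref{as:f}.
\end{corollary}
Up to a logarithm, $I=\sqrt T$ is the threshold for the worst-case average to vanish.

\section{Conclusion}
Adaptive dual averaging with the AdaGrad scaling has no iterate-independent convergence guarantee on smooth non-convex problems, and no monotone step size rule recovers the guarantee of AdaGrad-Norm. The restart of FedDA does recover its dependence on $T$, at a cost that is quadratic in the restart period when there is no noise. Our hard functions depend on the hyper-parameters, and Theorem~\ref{thm:all} does not cover randomized rules or rules that increase the step. Theorem~\ref{thm:up} concerns scalar scaling and bounded variance, and we do not claim that its noise term is tight.

\appendix
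\section{Proof of Theorems}
\subsection{Preliminary Propositions}
Let $M>0$. A family of triples $(x_i,f_i,g_i)\in\R^d\times\R\times\R^d$, finite or infinite, is \emph{$M$-compatible} if for all $i,j$,
\[
\|g_i-g_j\|\le M\|x_i-x_j\|,\qquad
|f_i-f_j-\ip{g_j}{x_i-x_j}|\le M\|x_i-x_j\|^2,\qquad
\|g_i\|^2\le Mf_i .
\]
The next proposition uses the extension formula of~\cite{azagra}. Interpolation with control of the minimum was used for lower bounds in~\cite{drori}.

\begin{proposition}\label{prop:ext}
For every $M$-compatible family there is an $8M$-smooth $f\ge0$ with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.
\end{proposition}
\begin{proof}
Let $q_i^\pm(x)=f_i+\ip{g_i}{x-x_i}\pm4M\|x-x_i\|^2$. The third condition gives $q_i^+\ge0$. With $r_i=\|x-x_i\|$, the first two give
\[
q_i^+(x)-q_j^-(x)\ge-M(r_i+r_j)^2-M(r_i+r_j)r_i+4M(r_i^2+r_j^2)\ge0 .
\]
Let $\Phi$ be the closed convex envelope of $\inf_i(q_i^++4M\|\cdot\|^2)$. Its conjugate is a supremum of $\frac1{16M}$-strongly convex functions, so $\Phi$ is convex and $16M$-smooth. Hence $f=\Phi-4M\|\cdot\|^2$ is $8M$-smooth. The convex function $4M\|\cdot\|^2$ and the affine functions $q_j^-+4M\|\cdot\|^2$ lie below the infimum, and therefore below $\Phi$. So $f\ge0$ and $q_j^-\le f\le q_j^+$, which fixes the value and the gradient at $x_j$.
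\end{proof}

\begin{proposition}[Dubins and Savage~\cite{dubins}]\label{prop:ds}
Let $N_t$ be a square-integrable martingale with $N_0=0$, and let $\langle N\rangle_t$ be the sum of the conditional variances of its first $t$ increments. For $\alpha,\beta>0$, we have $\Pr(\exists t:N_t\ge\alpha+\beta\langle N\rangle_t)\le1/(1+\alpha\beta)$.
\end{proposition}

\subsection{From Gradient Profiles to Objectives}
Replacing $f$ by $\eta f(\cdot/\eta)$ reduces Theorem~\ref{thm:div} to $\eta=1$, which we assume in this subsection and the next. Put $\ell(s)=\sqrt{1+s}$. For a smooth \emph{profile} $G:[0,\infty)\to\R^d$, define
\[
Z(s)=\int_0^sG,\qquad V(s)=b_0^2+\int_0^s\|G\|^2,\qquad X=\frac Z{\sqrt V},\qquad F(s)=\Delta-\int_0^s\ip G{X'} .
\]
Differentiating gives
\begin{equation}\label{eq:XF}
X'=\frac G{\sqrt V}-\frac{\|G\|^2Z}{2V^{3/2}},\qquad
F'=\frac{\|G\|^2}{\sqrt V}\Big(\frac{\ip ZG}{2V}-1\Big).
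\end{equation}
For the diagonal version, $V$ and $X$ are defined coordinate by coordinate. Then~\eqref{eq:XF} applies to each coordinate, and $F'$ is the sum of the contributions. We consider three properties:
\begin{itemize}
\item[(P1)] $\|G\|\asymp\ell$, $\|G'\|\lesssim1/\ell$, and every entry of $V$ is $\asymp\ell^4$;
\item[(P2)] $F\gtrsim\ell^2$;
\item[(P3)] $\|X(s)-X(s')\|\gtrsim|\ell(s)-\ell(s')|$ for all $s,s'\ge0$.
\end{itemize}

\begin{lemma}\label{lem:real}
If a profile in $\R^2$ satisfies (P1)--(P3), then Theorem~\ref{thm:div} holds for the corresponding version of ADA-DA.
\end{lemma}
\begin{proof}
Let $h>0$ be small. Implied constants depend on the profile and not on $h$. Put $s_t=(t-1)h$ and $\ell_t=\ell(s_t)$, so that $\ell_{t+1}-\ell_t\asymp h/\ell_t$. Feed the vectors $g_t=-\sqrt h\,G(s_t)$ to the algorithm, call the resulting iterates $x_t$, and set
\[
f_t=\Delta+\sum_{j<t}\ip{g_j}{x_{j+1}-x_j}.
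\]
We show that the triples $(x_t,f_t,g_t)$ are $O(h)$-compatible.

We have $\sqrt h\,x_t=\hat Z_t/\hat V_t^{1/2}$, where $\hat Z_t$ and $\hat V_t$ are the left Riemann sums for $Z(s_t)$ and $V(s_t)$. By (P1), their errors are $O(h\ell_t)$ and $O(h\ell_t^2)$. Also by (P1), $\|Z\|\lesssim\ell^3$, $\|X'\|\lesssim\ell^{-1}$ and $\|X''\|\lesssim\ell^{-3}$. A Taylor expansion of $(Z,V)\mapsto Z/\sqrt V$ therefore gives
\begin{equation}\label{eq:inc}
\sqrt h\,(x_{t+1}-x_t)=hX'(s_t)+O(h^2\ell_t^{-3})=X(s_{t+1})-X(s_t)+O(h)(\ell_{t+1}-\ell_t).
\end{equation}
Summing~\eqref{eq:inc} and using (P3), we get $\sqrt h\,\|x_t-x_u\|\asymp|\ell_t-\ell_u|$ for all $t,u$, once $h$ is small. Consequently,
\[
\|g_t-g_u\|\lesssim\sqrt h\,|\ell_t-\ell_u|\lesssim h\|x_t-x_u\|.
\]
With $j$ running from $\min(t,u)$ to $\max(t,u)-1$, we also get
\[
|f_t-f_u-\ip{g_u}{x_t-x_u}|\le\sum_j\|g_j-g_u\|\,\|x_{j+1}-x_j\|\lesssim|\ell_t-\ell_u|^2\lesssim h\|x_t-x_u\|^2 .
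\]
By~\eqref{eq:inc}, $f_{t+1}-f_t=F(s_{t+1})-F(s_t)+O(h^2)$. Hence $f_t=F(s_t)+O(h\ell_t^2)\asymp\ell_t^2$, by (P2) and $|F'|\lesssim1$. This gives $\|g_t\|^2\asymp h\ell_t^2\lesssim hf_t$, and compatibility follows.

To obtain a minimizer, fix a point $p$ outside the closed set $X([0,\infty))$. By (P3), $\|X(s)-p\|\gtrsim\ell(s)$, so~\eqref{eq:inc} gives $\|x_t-p/\sqrt h\|\gtrsim\ell_t/\sqrt h$. The family thus stays $O(h)$-compatible when we add $(p/\sqrt h,0,0)$.

For small $h$, Proposition~\ref{prop:ext} yields an $L$-smooth $f$ with $\min f=0$ and $f(0)=\Delta$. By induction, ADA-DA on $f$ generates exactly the points $x_t$. Finally, $\ell_t^2\ge ht$ gives both lower bounds.
\end{proof}

\subsection{Proof of the Divergence Theorem}
We first construct a one-dimensional profile along which the objective grows.

\begin{lemma}\label{lem:pump}
There is a positive scalar profile $P$ satisfying (P1) and (P2).
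\end{lemma}
\begin{proof}
Write $Z_0,V_0,F_0$ for the functions associated with $P$. For $N\ge2$ and $\theta\ge0$, let
\[
\zeta(\theta)=(1-e^{-N\theta})\exp\Big(\frac32\theta-\frac6{5N}\sin N\theta\Big).
\]
Then $\zeta'$ is the exponential factor times a convex combination of $N$ and $\frac32-\frac65\cos N\theta$. So for fixed $N$ we have $\zeta'\asymp e^{3\theta/2}$ and $|\zeta''|\lesssim e^{3\theta/2}$. Define the time $s$ and the profile by
\[
s(0)=0,\qquad\frac{ds}{d\theta}=\frac{\zeta'(\theta)^2}{2b_0^2e^{2\theta}},\qquad P=\frac{2b_0^2e^{2\theta}}{\zeta'(\theta)} .
\]
Then $P\,ds=d\zeta$ and $P^2ds=d(b_0^2e^{2\theta})$, so $Z_0=\zeta$ and $V_0=b_0^2e^{2\theta}$. Moreover, $1+s\asymp e^\theta$, $P\asymp e^{\theta/2}$ and $|dP/ds|\lesssim e^{-\theta/2}$. This proves (P1).

By~\eqref{eq:XF},
\[
F_0=\Delta+2b_0\int_0^\theta\Big(\frac{\zeta(u)}{\zeta'(u)}-1\Big)e^u\,du,\qquad
\frac{\zeta'(u)}{\zeta(u)}=\frac32-\frac65\cos Nu+r_N(u),
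\]
where $r_N(u)=N/(e^{Nu}-1)$. The periodic function $k(\phi)=(\frac32-\frac65\cos\phi)^{-1}$ has mean $(\frac94-\frac{36}{25})^{-1/2}=\frac{10}9$. Integration by parts gives $\int_0^\theta(k(Nu)-\frac{10}9)e^u\,du=O(e^\theta/N)$, with an absolute constant. Next,
\[
0\le k(Nu)-\zeta(u)/\zeta'(u)\le12\min\{1,r_N(u)\}.
\]
For $u>0$, $r_N(u)$ decreases to $0$ as $N\to\infty$. By dominated convergence, $\int_0^\infty\min\{1,r_N(u)\}e^u\,du\to0$. Therefore
\[
F_0=\Delta+\tfrac29b_0(e^\theta-1)+o(1)e^\theta\qquad(N\to\infty),
\]
uniformly in $\theta$. The first two terms sum to at least $\min\{\Delta,\frac29b_0\}e^\theta$, so (P2) holds for large $N$.
\end{proof}

The path generated by $P$ goes back and forth along a line, so it does not define a function. We use the second dimension to separate its pieces. Below, $\omega>0$ is a small constant.

\begin{proof}[Proof of Theorem~\ref{thm:div}]
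By Lemma~\ref{lem:real}, it suffices to find a planar profile with (P1)--(P3).

\emph{Diagonal version.} Take $G=(P,\omega\ell)$, and write $Z_2,V_2,X_2$ for the second coordinates. Then $Z_2=\frac23\omega(\ell^3-1)$ and $V_2=b_0^2+\frac12\omega^2(\ell^4-1)$, so (P1) holds. Since $0\le\omega\ell Z_2\le\frac43V_2$, equation~\eqref{eq:XF} gives
\[
\frac{\omega\ell}{3\sqrt{V_2}}\le X_2'\le\frac{\omega\ell}{\sqrt{V_2}} .
\]
The lower bound implies (P3). The upper bound implies $F\ge F_0-2(\sqrt{V_2}-b_0)\ge F_0-2\omega\ell^2$, which gives (P2) for small $\omega$.

\emph{Scalar version.} Identify $\R^2$ with $\mathbb C$, and take
\[
Z=Z_0\,e^{i\omega\log(1+s)},\qquad G=Z'=\Big(P+\frac{i\omega Z_0}{1+s}\Big)e^{i\omega\log(1+s)} .
\]
Since $Z_0\asymp s\ell$, property (P1) holds. Uniformly in $s$, we have $\|G\|^2=P^2(1+O(\omega^2))$, $V=V_0(1+O(\omega^2))$ and $\ip ZG=Z_0P$. By~\eqref{eq:XF}, $F'=F_0'+O(\omega^2)$, which gives (P2) for small $\omega$.

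For (P3), put $\varrho=\|X\|$. Then $\varrho\asymp s/\ell$, uniformly in $\omega\le1$. Since $\varrho'(0)=P(0)/b_0>0$, we have $\varrho'\gtrsim1$ on some interval $[0,\bar s]$. This settles the pairs $s'<s\le\bar s$. Now let $s>\bar s$ and $s'<s$. The arguments of $X(s)$ and $X(s')$ differ by $\phi=2\omega\log(\ell(s)/\ell(s'))$. If $\phi\le\pi/2$, then
\[
\|X(s)-X(s')\|\ge\varrho(s)\sin\phi\gtrsim\ell(s)\log\frac{\ell(s)}{\ell(s')}\ge\ell(s)-\ell(s').
\]
Otherwise $\ell(s)\ge e^{\pi/(4\omega)}\ell(s')$. For small $\omega$ this forces $\varrho(s')\le\varrho(s)/2$, so the distance is at least $\varrho(s)/2\gtrsim\ell(s)$.
\end{proof}

\begin{remark}\label{rem:zero}
For the scalar version with $b_0=0$, Theorem~\ref{thm:div} holds in $\R^3$. Take the planar triples built for $b_0=\beta$. Answer the first query with value $\Delta$ and gradient $-\beta e_3$, and query $t+1$ with $f_t$ and $(g_t,0)$. The iterates after the first are $(x_t,\beta/b_{t-1})$. Lifting the points preserves $O(h)$-compatibility. For small $h$ every lifted point has norm at least $1/2$, because either $b_{t-1}\le2\beta$ or $\|x_t\|\gtrsim h^{-1/2}$. The new triple at the origin differs from the old one only in its gradient, by at most $2\beta$. The whole family is therefore $(O(h)+4\beta+\beta^2/\Delta)$-compatible. Choose $\beta$ small, and then $h$ small.
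\end{remark}

\subsection{Proof of the Lower Bound for Monotone Rules}
\begin{proof}[Proof of Theorem~\ref{thm:all}]
By scaling $f$, we may assume $\eta_0=1$. Implied constants depend only on $a$, and $\epsilon$ is small. Write $x=(u,y)\in\R\times\R^3$. We answer query $t$ with value $W_t+4-\epsilon u_t$ and gradient $(-\epsilon,p_t)$, where $W_t$ and $p_t$ are chosen below. Every gradient then has norm at least $\epsilon$, and
\[
\epsilon u_{t+1}=\eta_t\epsilon^2t,\qquad y_{t+1}=\eta_tz_t,\qquad\text{where now }z_t=-\sum_{s\le t}p_s .
\]

\emph{Stopping.} Suppose that the triples $(y_t,W_t,p_t)$ chosen so far are $M$-compatible, with $M\ge1$. To \emph{stop} means to take their extension $W\ge0$ from Proposition~\ref{prop:ext}, and to answer all later queries with $\psi(u,y)=W(y)+4-\epsilon u$. Suppose also that
\begin{equation}\label{eq:budget}
\epsilon u_t\le3+W(y_t)/2\qquad\text{for all }t\le T.
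\end{equation}
Then $\psi(x_t)\ge1+W(y_t)/2$. Since $W$ is non-negative and $8M$-smooth, $\|\nabla\psi(x_t)\|^2\le1+16MW(y_t)\le32M\psi(x_t)$. So the first $T$ answers are $32M$-compatible, and they come from an $O(M)$-smooth $f\ge0$. We will have $f(0)=12$. It remains to bound $M$ and to verify~\eqref{eq:budget}.

\emph{Stage 1: a path with a corner.} Let $n=\lceil\epsilon^{-2}\rceil$ and $m=\lceil\epsilon^{-3/2}\rceil$. For $t\le n$, use the values and gradients of the $1$-smooth function
\[
W^0(y)=8-\epsilon y^{(1)}-\int_0^{y^{(2)}}\min\{\epsilon,2^{-m}+w\}\,dw .
\]
As long as $t\le2n$ and the first two coordinates of each $p_s$ agree with $\nabla W^0(y_s)$, we have $0\le z_t^{(2)}\le z_t^{(1)}=\epsilon t$, and hence
\begin{equation}\label{eq:early}
2\le W^0(y_t)\le8,\qquad\|\nabla W^0(y_t)\|\le2\epsilon,\qquad\epsilon u_t\le3 .
\end{equation}
In particular, the triples of this stage are $1$-compatible. If $\eta_n<\epsilon^a$, stop after query $n$. Then $\epsilon u_t\le1$ for $n<t\le\epsilon^{-2-a}$, and we obtain (a).

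Assume from now on that $\eta_n\ge\epsilon^a$. We have
\[
z^{(2)}_t=z^{(2)}_{t-1}+\min\{\epsilon,\,2^{-m}+\eta_{t-1}z^{(2)}_{t-1}\}.
\]
Let $t_1$ be the first time with $z_t^{(2)}\ge1$. Since $z_t^{(2)}\le(2^t-1)2^{-m}$, we have $t_1>m$. Starting from $z_1^{(2)}=2^{-m}$, each step up to time $n$ either adds $\epsilon$ or multiplies by at least $1+\epsilon^a$. Hence $t_1=O(m\epsilon^{-a})\le n/4$. After $t_1$ the increments equal $\epsilon$, as long as $\eta_{t-1}\ge\epsilon$. During that time,
\begin{equation}\label{eq:D}
z_t^{(1)}-z_t^{(2)}=D\qquad(t\ge t_1),\qquad\text{where }D\ge\epsilon m-2\ge\tfrac12\epsilon^{-1/2}.
\end{equation}
With $\lambda=\epsilon^{a-1}/4$, it follows that $y_{n+1}^{(2)}\ge3\lambda$. So the quantity $\max\{\lambda,y_1^{(2)},\dots,y_t^{(2)}\}$ increases by at least $2\lambda/n\ge\epsilon^2$ at some time $t=t_2\le n+1$. The point $y_{t_2}$ is then at distance at least $\epsilon^2$ from all earlier points. Also $z^{(2)}_{t_2-1}\ge\lambda$, so $t_2>t_1$. Since the rule is deterministic, we may keep the answers before $t_2$ and replace the rest.

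\emph{Stage 2: growing gradients.} Let $\kappa_j=\epsilon^{2-ja}$, and let $J$ be the first index with $\kappa_J\ge\epsilon^{-1/3-a}$. Then $J$ depends only on $a$, and $\kappa_J\le\epsilon^{-1/3-2a}$. At time $t=t_2+j$, answer with
\[
p_t=\nabla W^0(y_t)-\kappa_je_3,\qquad W_t=W^0(y_t)+\epsilon^{2a}\kappa_j^2 .
\]
End the stage at the first time $t_3\ge t_2$ with $\eta_{t_3}<\eta_{t_3-1}/2$ or $t_3=t_2+J$. For $t\le t_3$ we have $\eta_{t-1}\ge2^{-J}\epsilon^a\ge\epsilon$, so~\eqref{eq:early} and~\eqref{eq:D} hold up to time $t_3$. We claim that for $t=t_2+j\le t_3$,
\begin{equation}\label{eq:iso}
\eta'\ge\eta_{t-1}/2\quad\Longrightarrow\quad\min_{s\le t}\|\eta'z_t-y_s\|\ge\eta'\kappa_j/2\gtrsim\epsilon^a\kappa_j .
\end{equation}
Indeed, $z_t^{(3)}=\kappa_0+\dots+\kappa_j\ge\epsilon^{-a}z_{t-1}^{(3)}$, so $\eta'z_t^{(3)}\ge2y_t^{(3)}$. By induction, $y_t^{(3)}$ is the largest third coordinate so far, and the claim follows.

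By~\eqref{eq:iso} and the choice of $t_2$, each point $y_{t_2+j}$ of this stage is at distance $\gtrsim\epsilon^{2a}\kappa_j$ from all earlier points. Its triple and the earlier ones deviate from those of $W^0$ by at most $\kappa_j$ in the gradient and $\epsilon^{2a}\kappa_j^2$ in the value. Also $\|p_t\|^2\lesssim\epsilon^{-2a}W_t$. So the first $t_3$ triples are $O(\epsilon^{-2a})$-compatible.

\emph{Stage 3: a plateau.} Let $T=\lfloor\epsilon^{-13/6}\rfloor$. For $t_3<t\le T$, answer with $p_t=0$ and $W_t=\epsilon^{-1/3}$ as long as $\eta_{t-1}\ge\epsilon^{1/6}$. Stop when this condition fails or the time is up. Each plateau point has the form $y=\eta'z_{t_3}$, with $\epsilon^{1/6}\le\eta'\le\eta_{t_3}$. We check that $\|y-y_s\|\gtrsim\epsilon^{-1/3}$ for every $s\le t_3$.
\begin{itemize}
\item If $\eta'\ge\eta_{t_3-1}/2$, then Stage 2 ended with $j=J$, and~\eqref{eq:iso} applies.
\item If $s\le t_1$, then $y_s^{(2)}<1$, whereas $y^{(2)}\ge\epsilon^{1/6}\lambda\ge\epsilon^{-2/3}/4$.
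\item If $\eta'<\eta_{t_3-1}/2$ and $s>t_1$, use~\eqref{eq:D}. The difference of the first two coordinates is $\eta'D$ at $y$, and it is $\eta_{s-1}D\ge2\eta'D$ at $y_s$. Here $\eta'D\ge\epsilon^{-1/3}/2$.
\end{itemize}
All chosen gradients are $O(\epsilon^{-2a-1/3})$ and all chosen values are $O(\epsilon^{-2a-2/3})$. Any two plateau triples are trivially compatible. Hence the whole family is $O(\epsilon^{-2a})$-compatible.

Finally we verify~\eqref{eq:budget}. For $t\le t_3$ it follows from~\eqref{eq:early}. On the plateau, $\epsilon u_t\le\epsilon^2T\le\epsilon^{-1/6}\le W_t/2$. After stopping, $\epsilon u_t\le\epsilon^{1/6}\epsilon^2T\le1$. This gives (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Apply Theorem~\ref{thm:all} with $a=1/(12k+6)$ and $\epsilon=T^{-6/13}$. In case (a), the sum of the squared gradients is $\gtrsim\epsilon^{-a}$. In case (b), it is $\gtrsim\epsilon^{-1/6}=\epsilon^{-2ak}\epsilon^{-a}$. In both cases it is $\gtrsim(1+L)^k\epsilon^{-a}$, and $\epsilon^{-a}=T^{1/(26k+13)}$.
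\end{proof}

\subsection{Descent Lemma}
We return to Algorithm~\ref{alg}. Let $0=t_0<t_1<\dots<t_E=T$ now denote the ends of the rounds, with the last round cut at $T$. Put $c_\tau=x_{t_\tau+1}$ and $B_\tau=b_{t_\tau}$, so that round $\tau$ has anchor $c_{\tau-1}$. Define
\[
Y_t=-\sum_{s\le t}\ip{\nabla f(x_s)}{g_s},\qquad S_t=\sum_{s\le t}\|\nabla f(x_s)\|^2,\qquad A=2L(\eta^2+R^2).
\]

\begin{lemma}\label{lem:descent}
Under a rule of radius $R$, every round satisfies
\[
B_\tau\big(f(c_\tau)-f(c_{\tau-1})\big)\le\eta(Y_{t_\tau}-Y_{t_{\tau-1}})+A(B_\tau-B_{\tau-1}).
\]
\end{lemma}
\begin{proof}
Fix a step $t$ of the round, and write $c=c_{\tau-1}$ and $\beta=b_t-b_{t-1}$. Since $\|g_t\|^2\le2b_t\beta$ and $\beta\le b_t$, identity~\eqref{eq:drift} gives $b_t\|x_{t+1}-x_t\|^2\le(4\eta^2+2R^2)\beta$. By smoothness and~\eqref{eq:drift},
\[
b_t\big(f(x_{t+1})-f(x_t)\big)\le-\eta\ip{\nabla f(x_t)}{g_t}+\beta\ip{\nabla f(x_t)}{c-x_t}+L(2\eta^2+R^2)\beta .
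\]
Smoothness also gives $\ip{\nabla f(x_t)}{c-x_t}\le f(c)-f(x_t)+LR^2/2$. Substituting and rearranging,
\[
b_t\big(f(x_{t+1})-f(c)\big)-b_{t-1}\big(f(x_t)-f(c)\big)\le-\eta\ip{\nabla f(x_t)}{g_t}+A\beta .
\]
Sum over the round. The left side telescopes, and its initial term vanishes because the round starts at its anchor.
\end{proof}

\subsection{Proof of the Main Convergence Theorem}
\begin{proof}[Proof of Theorem~\ref{thm:up}]
By Remark~\ref{rem:cs}, $\|x_t\|\le\eta T$, so $\|\nabla f(x_t)\|\le\sqrt{2L\Delta}+L\eta T$. Hence $N_t=Y_t+S_t$ is a square-integrable martingale, and $\langle N\rangle_t\le\sigma^2S_t$. Apply Proposition~\ref{prop:ds} with $\alpha=2v$ and $\beta=1/(2\sigma^2)$, and apply Markov's inequality to the squared noise. With probability at least $1-\delta$,
\begin{equation}\label{eq:event}
Y_t\le2v-\tfrac12S_t\quad\text{for all }t\le T,\qquad\sum_{t\le T}\|g_t-\nabla f(x_t)\|^2\le vT .
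\end{equation}
For $\sigma=0$ both statements hold surely. We work on this event. It implies $b_T\le b_0+\sqrt{S_T}+\sqrt{vT}$, and hence $1+\log(b_T/b_0)\le\Lambda$.

We first bound the function values at the anchors. The weights $1/B_\tau$ are non-increasing, so summation by parts gives, for every $k\le E$,
\[
\sum_{\tau=1}^k\frac{Y_{t_\tau}-Y_{t_{\tau-1}}}{B_\tau}
=\frac{Y_{t_k}}{B_k}+\sum_{\tau=1}^{k-1}Y_{t_\tau}\Big(\frac1{B_\tau}-\frac1{B_{\tau+1}}\Big)\le\frac{2v}{b_0}.
\]
This step is pathwise, so it does not matter that $B_\tau$ depends on the whole round. Also $\sum_\tau(B_\tau-B_{\tau-1})/B_\tau\le\log(b_T/b_0)$. Dividing Lemma~\ref{lem:descent} by $B_\tau$ and summing, we obtain
\[
0\le f(c_k)-f^*\le\bar\Delta:=\Delta+\frac{2\eta v}{b_0}+A\log\frac{b_T}{b_0}\qquad(0\le k\le E).
\]

Next, sum Lemma~\ref{lem:descent} without dividing. Another summation by parts gives
\[
-\eta Y_T\le\sum_{\tau=1}^EB_\tau\big(f(c_{\tau-1})-f(c_\tau)\big)+Ab_T\le(\bar\Delta+A)b_T\le\eta Kb_T .
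\]
With~\eqref{eq:event}, this yields $S_T\le4v+2K(b_0+\sqrt{S_T}+\sqrt{vT})$. Finally, $4v\le2Kb_0$ and $2K\sqrt{S_T}\le S_T/2+2K^2$. Therefore $S_T\le4K^2+8Kb_0+4K\sqrt{vT}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:period}]
For the upper bound, apply Theorem~\ref{thm:up} with $v=0$ and $R^2=\eta^2(I-1)$, so that $K=\Delta/\eta+2L\eta I\Lambda$. For the lower bound, take the function of Theorem~\ref{thm:div}, viewed as a function of the first two coordinates. The first $I$ iterates coincide with those of ADA-DA, so $S_T\ge c_0I^2/2$.
\end{proof}

\end{document}
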